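\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\LL}{\bm{L}}
\newcommand{\II}{\bm{I}}
\newcommand{\MM}{\bm{M}}
\newcommand{\OO}{\bm{\Omega}}
\newcommand{\vs}{\bm{s}}
\newcommand{\zz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ee}{\bm{e}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ipd}{I_{\rm pd}}
\newcommand{\Idc}{I_{\rm dc}}
\newcommand{\CI}{C_{\rm I}}

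\title{Maintaining the Polarization-Disagreement Index in Polylogarithmic Time
on Evolving Networks with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict, disagreement, polarization and controversy in the Friedkin-Johnsen
model can be evaluated in nearly linear time, but a network that keeps changing
cannot be solved again after every change. In this paper, we maintain the
polarization-disagreement and disagreement-controversy indices to relative error
$\eps$ under edge insertions, edge deletions and opinion changes. On undirected
graphs with $n$ nodes and weights at most $W\ge1$, the expected amortized update
time is $O(W^3\eps^{-2}\log^3 n)$ in the real RAM, for any update sequence fixed
in advance. No assumption is made on degrees, expansion or condition number. At
an extra cost polylogarithmic in $1/\eps$, we also maintain internal conflict,
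disagreement, polarization and controversy, each to within $\eps$ times the
polarization-disagreement index. The algorithm solves no linear system. It keeps
an exact sample of the Gaussian vector whose covariance is the forest matrix,
represented by random walk loops, and repairs this sample with $O(W^3)$ expected
changes per update. We also show that, with polynomially large weights and under
the online matrix-vector conjecture, a relative error for polarization alone
requires polynomial update time.
\end{abstract}

\section{Introduction}

The ties and the opinions in an online social network are in constant motion.
Users add and drop contacts and revise their views. A platform that wants to know
whether it is becoming more divided has to follow these changes as they happen.

The usual measures of division are internal conflict, disagreement, polarization,
controversy, and sums of these~\cite{ChLiDe18,MuMuTs18}. They are defined in the
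Friedkin-Johnsen (FJ) model~\cite{FrJo90} through the forest matrix
$(\II+\LL)^{-1}$, where $\LL$ is the graph Laplacian. Xu, Bao and
Zhang~\cite{XuBaZh21} showed that Laplacian solvers evaluate all of them to small
relative error in nearly linear time. Their algorithm has to be run again when
the graph changes. It is not evident that much of this work can be saved: a
single edge affects every entry of the forest matrix in its component, and the
condition number of $\II+\LL$ can be of order $n$ even for unweighted graphs.

In this paper, we show that polylogarithmic work per change suffices for the
polarization-disagreement index $\Ipd$ and the disagreement-controversy index
$\Idc$. The graph is undirected with weights at most $W$, the updates do not
depend on the algorithm's random choices, and arithmetic is exact. We maintain
both indices to relative error $\eps$ in expected amortized time
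$O(W^3\eps^{-2}\log^3n)$. With a further factor polylogarithmic in $1/\eps$, we
maintain the other four quantities to within $\eps\Ipd$ (Theorem~\ref{thm:main}).
To our knowledge, no polylogarithmic bound with relative error was known for
either index, even on unweighted graphs.

Both indices are variances of linear functions of a Gaussian vector with
covariance $(\II+\LL)^{-1}$. By a theorem of Lupu~\cite{Lu16}, such a vector can
be read off the connected components of a random graph made of closed walks and
some extra edges. We prove that after an update this random graph can be
restored to its exact distribution by $O(W^3)$ expected changes, and that these
changes can be found quickly. The problem is thereby reduced to dynamic
connectivity. The resulting dynamic Gaussian sampler (Theorem~\ref{thm:field})
also maintains electrical energies and effective resistances in polylogarithmic
time on unweighted graphs of algebraic connectivity $1/\mathrm{polylog}\,n$
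(Corollary~\ref{cor:res}).

Our guarantee is weaker than the static one of~\cite{XuBaZh21} in two notable
ways. The time is polynomial in $W$, and the error for the four individual
quantities is measured against $\Ipd$ and not against each quantity itself.
Under the online matrix-vector conjecture, these two restrictions cannot both be
removed (Theorem~\ref{thm:lower}).

\textbf{Related work.} After~\cite{XuBaZh21}, the FJ quantities of a static graph
were estimated by random walks~\cite{NeDoPe24,FeLiPe25} and by sampled
forests~\cite{SuSuZhZh26}. For evolving digraphs, Sun, Zhou and
Zhang~\cite{SuZhZh24} update a list of sampled forests to estimate entries of the
forest matrix, with additive error off the diagonal. Such errors do not give a
relative error for $\Ipd$, a sum with much cancellation. On the complete graph,
for instance, $\Ipd<1/4$ for all opinions in $[0,1]$.

Since $\II+\LL$ is a grounded Laplacian, dynamic Laplacian algorithms are closely
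related. The fully dynamic algorithms of~\cite{DuGaGoPe19,ChGoHePeSa20} for
general graphs have polynomial update time. Recent progress concerns effective
resistances under one kind of update only~\cite{GoKyPrZhZo26,Incr26}. Peng,
Sachdeva, Yang and Zhao~\cite{PeSaYaZh26} maintain effective resistances in
polylogarithmic time on unweighted expanders, where short random walks suffice.
The idea of storing random walks and repairing them goes back at least
to~\cite{BaChGo10}. In our setting a single walk can have length of order $n$,
so we can afford to draw or repair one only rarely.

The probabilistic facts about loops that we use are due to Le Jan~\cite{LeJ11}
and Lupu~\cite{Lu16}. Gaussian fields with diagonally dominant precision matrices
were sampled statically in~\cite{ChChLiPeTe15}. Dynamic exact sampling was
introduced by Feng, Vishnoi and Yin~\cite{FeViYi19} for discrete models with weak
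interactions. Joining two walks by reversibility is in the spirit of
bidirectional PageRank estimation~\cite{LoBaGo15}.

\section{Preliminary}

In this section, we fix the computational model, bound the entries of the forest
matrix, and recall the connection between loops and Gaussian vectors.

\subsection{Evolving Graphs and Laplacian Matrix}

Let $\calG=(V,E,w)$ be a simple undirected graph on $n\ge2$ nodes, not
necessarily connected. Its weights lie in $(0,W]$ for a known $W\ge1$, and
$w_{xy}=0$ for non-adjacent nodes. Write $d_x=\sum_yw_{xy}$. The Laplacian $\LL$
has diagonal entries $d_x$ and off-diagonal entries $-w_{xy}$. We write $\one$
for the all-ones vector, $\ee_x$ for a standard basis vector, and
$\bar\bb=\bb-(\one^\top\bb/n)\one$.

The graph starts with no edges. An \emph{update} inserts an edge, deletes an
edge, or changes one internal opinion. The sequence of updates is arbitrary but
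fixed in advance, and is revealed one update at a time. Our algorithms run on a
real RAM, where arithmetic, elementary functions and drawing a uniform number in
$[0,1]$ take unit time. In this model a Poisson variable of mean $a$, or a Gamma
variable of shape $a\in\frac12\mathbb N$, can be drawn in expected time $O(1+a)$.

\subsection{Walks and Forest Matrix}

It is convenient to allow slightly more general matrices than $\II+\LL$.

\begin{definition}
A symmetric matrix $\MM$ is \emph{admissible} if its off-diagonal entries
$-w_{xy}$ lie in $[-W,0]$ and its diagonal entries $c_x\le4nW$ satisfy
$\kappa_x:=c_x-d_x\ge1$. We write $\OO=\MM^{-1}=(\omega_{xy})$.
\end{definition}

For $\MM=\II+\LL$, the inverse $\OO$ is the forest matrix. A walk
$\pi=(x_0,\dots,x_k)$ of length $k\ge0$ has weight
\[
\wt(\pi)=\prod_{t=1}^kw_{x_{t-1}x_t}\Big/\prod_{t=0}^kc_{x_t}.
\]
The weight is invariant under reversal. If $\pi$ is cut at a visit to $x$ into
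walks $\alpha$ and $\beta$, then
\begin{equation}\label{eq:split}
\wt(\pi)=c_x\wt(\alpha)\wt(\beta).
\end{equation}
By the Neumann series, $\omega_{xy}$ is the total weight of the walks from $x$ to
$y$. The \emph{killed walk} moves from $x$ to $y$ with probability $w_{xy}/c_x$
and dies at $x$ with probability $\kappa_x/c_x$. Started at $x_0$, it begins with
$\pi$ with probability $c_{x_k}\wt(\pi)$.

Part (b) of the next lemma is a weighted form of a known bound on the diagonal of
the forest matrix~\cite{SuZh23}.

\begin{lemma}\label{lem:basic}
For an admissible $\MM$ and all nodes $u,x,y$,
\[
{\rm(a)}\ \sum_j\omega_{uj}\le1,\qquad
{\rm(b)}\ 0\le\omega_{ux}\le\omega_{xx}\le\frac{2W}{c_x},\qquad
{\rm(c)}\ \sum_jw_{yj}\,\omega_{uj}\le c_y\omega_{uy}.
\]
\end{lemma}
\begin{proof}
The entries are nonnegative by the walk expansion. Part (a) follows from
$\MM\one\ge\one$, and part (c) from $(\MM\OO)_{yu}\ge0$. For (b), put
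$\bm f=\OO\ee_x$ and let $j$ maximize $f_j$ over $j\ne x$. The equation
$(\MM\bm f)_j=0$ gives $(\kappa_j+w_{xj})f_j\le w_{xj}f_x$, so
$f_j\le\frac W{1+W}f_x$. Then $(\MM\bm f)_x=1$ gives
$c_xf_x\le1+\frac W{1+W}c_xf_x$, that is, $c_xf_x\le1+W\le2W$.
\end{proof}

\subsection{Loops and the Gaussian Free Field}

A \emph{loop} $\gamma$ is a closed walk $(x_0,\dots,x_k=x_0)$ of length
$|\gamma|=k\ge2$, taken up to rotation and reversal. Its number of visits to $x$
among $x_1,\dots,x_k$ is $N_x(\gamma)$. Give each closed walk the mass
$\frac1{2k}p(\gamma)$, where
\[
p(\gamma)=\prod_{t=1}^kw_{x_{t-1}x_t}/c_{x_t},
\]
and let $\mu$ be the induced measure on loops. The \emph{loop soup} $\calL$ of
$\MM$ is the Poisson process with intensity $\mu$. We put
$N_x(\calL)=\sum_{\gamma\in\calL}N_x(\gamma)$.

We use the following \emph{rerooting rule}, which results from averaging over
the $k$ rotations. Suppose that $J(\gamma)$ positions of each loop are marked, in
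a way that does not depend on its representation. On the loops with $J\ge1$, the
measure $\mu$ is induced by giving mass $p(\gamma)/(2J)$ to each closed walk
whose last position is marked. Marking the visits to $x$ shows that
\begin{equation}\label{eq:visits}
\E N_x(\calL)+\tfrac12=\tfrac12c_x\omega_{xx}\le W .
\end{equation}

Let $\mathrm{Gamma}(a,c)$ be the law with density
$g_{a,c}(t)=c^at^{a-1}e^{-ct}/\Gamma(a)$.

\begin{lemma}[Lupu~{\cite[Theorem 1 bis]{Lu16}}]\label{lem:lupu}
Let $\calL$ be the loop soup of an admissible $\MM$. Given $\calL$, draw
independent $\ell_x\sim\mathrm{Gamma}(N_x(\calL)+\frac12,c_x)$. Open every edge
traversed by a loop, and open every other edge $xy$ independently with
probability $1-\exp(-2w_{xy}\sqrt{\ell_x\ell_y})$. Give each component of the
open graph an independent fair sign, and let $\phi_x$ be $\sqrt{2\ell_x}$ times
the sign of the component of $x$. Then $\bm\phi$ is a centered Gaussian vector
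with covariance $\MM^{-1}$.
\end{lemma}

Lupu states this for continuous-time loops. Given their jumps, the time they
spend at $x$ has the above Gamma law: each visit contributes an exponential time,
and the loops without jumps contribute $\mathrm{Gamma}(\frac12,c_x)$~\cite{LeJ11}.

\section{Friedkin-Johnsen Model and Its Relevant Quantities}

In the FJ model, node $i$ holds an internal opinion $s_i\in[0,1]$. It repeatedly
resets its expressed opinion to $z_i=(s_i+\sum_jw_{ij}z_j)/(1+d_i)$. The
equilibrium is $\zz=(\II+\LL)^{-1}\vs$, which has the same mean
$\hat s=\one^\top\vs/n$ as $\vs$.

\begin{definition}[\cite{ChLiDe18,MuMuTs18,XuBaZh21}]
The internal conflict, disagreement, polarization and controversy are
\[
\CI=\|\zz-\vs\|^2,\qquad D=\zz^\top\LL\zz,\qquad P=\|\bar\zz\|^2,\qquad
C=\|\zz\|^2 .
\]
The polarization-disagreement index is $\Ipd=P+D$, and the
disagreement-controversy index is $\Idc=C+D$.
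\end{definition}

All six quantities are determined by $\hat s$, $\|\bar\vs\|$ and the function
\[
F(h)=\bar\vs^\top\big((1+h)\II+\LL\big)^{-1}\bar\vs,\qquad0\le h\le1 .
\]

\begin{proposition}\label{prop:red}
We have $\Ipd=F(0)$ and $P=-F'(0)$, and
\[
\Idc=\Ipd+n\hat s^2,\qquad D=\Ipd-P,\qquad C=P+n\hat s^2,\qquad
\CI=\|\bar\vs\|^2-2\Ipd+P .
\]
\end{proposition}
\begin{proof}
Since $\bar\vs=(\II+\LL)\bar\zz$, we get $F(0)=\bar\vs^\top\bar\zz=P+D$ and
$-F'(0)=\|\bar\zz\|^2$. The rest follows from $\zz=\bar\zz+\hat s\one$ and
$\zz-\vs=\bar\zz-\bar\vs$.
\end{proof}

\section{Fast Dynamic Algorithm for the Relevant Quantities}

In this section, we first maintain the random objects of Lemma~\ref{lem:lupu}
while $\MM$ changes. We then use them to estimate $F$.

\subsection{The Stored Sample}

The extra edges in Lemma~\ref{lem:lupu} depend on the values $\ell_x$. When one
value changes, we cannot afford to inspect all edges at $x$. We therefore store
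a sparse list of candidates.

\begin{definition}
A \emph{sample for $\MM$} consists of the following.
\begin{enumerate}
\item[(S1)] A loop soup $\calL$ of $\MM$.
\item[(S2)] Given $\calL$, independent values
$\ell_x\sim\mathrm{Gamma}(N_x(\calL)+\frac12,c_x)$.
\item[(S3)] Given both, for each ordered pair $(x,y)$, an independent Poisson
number of \emph{proposals} from $x$ to $y$, with mean $w_{xy}\ell_x$. Each
proposal has an independent uniform label in $[0,1]$.
\end{enumerate}
A proposal is \emph{active} if its label is at most
$2\sqrt{\ell_x\ell_y}/(\ell_x+\ell_y)$. The multigraph $\calH$ on $V$ has one
edge for every step of every loop and one for every active proposal.
\end{definition}

The number of active proposals between $x$ and $y$, in both directions together,
is Poisson with mean $2w_{xy}\sqrt{\ell_x\ell_y}$. Hence the components of
$\calH$ are distributed as in Lemma~\ref{lem:lupu}. To generate all proposals
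from $x$, we draw a Poisson number of mean $d_x\ell_x$ and choose that many
neighbors in proportion to the weights.

\begin{lemma}\label{lem:est}
For a sample for $\MM$ and a fixed vector $\bb$, let
\[
Y(\bb)=\sum_{K}\Big(\sum_{x\in K}b_x\sqrt{2\ell_x}\Big)^2,
\]
where $K$ runs over the components of $\calH$. Then $\E Y(\bb)=\bb^\top\OO\bb$
and $\operatorname{Var}Y(\bb)\le2(\bb^\top\OO\bb)^2$.
\end{lemma}
\begin{proof}
The number $Y(\bb)$ is the average of $(\bb^\top\bm\phi)^2$ over the signs. By
Lemma~\ref{lem:lupu}, $\bb^\top\bm\phi$ is a centered Gaussian of variance
$\bb^\top\OO\bb$. Jensen's inequality gives
$\E Y(\bb)^2\le\E(\bb^\top\bm\phi)^4=3(\bb^\top\OO\bb)^2$.
\end{proof}

\subsection{The Loops Affected by an Update}

Two admissible matrices $\MM^+$ and $\MM^-$ form an \emph{elementary pair} if,
for some $0<\delta\le W$, one of the following holds.
\begin{itemize}
\item \emph{Edge case:} $\MM^+$ has an edge $uv$ of weight $\delta$, which
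$\MM^-$ lacks. All other entries agree, including the diagonals.
\item \emph{Diagonal case:} $\MM^-=\MM^++\delta\ee_u\ee_u^\top$. Here we set
$v=u$ and $\rho=c_u/(c_u+\delta)$.
\end{itemize}
For such a pair, $c_x$, $w_{xy}$, $\wt$ and $\OO$ always refer to $\MM^+$. An
\emph{elementary step} passes from one matrix of a pair to the other.

Inserting an edge of weight $\delta$ into $(1+h)\II+\LL$ takes three elementary
steps: raise the two diagonal entries by $\delta$, then add the edge. A deletion
takes the same steps backwards. All intermediate matrices are admissible.

Let $\mu^\pm$ be the loop measures of $\MM^\pm$. A walk from $v$ to $u$ is
\emph{closed up} by appending the step $u\to v$ in the edge case. In the diagonal
case it is already closed.

\begin{lemma}\label{lem:diff}
The measure $\nu=\mu^+-\mu^-$ is obtained by closing up the walks $\pi$ from $v$
to $u$, taken with masses $\delta\,\theta(\pi)\wt(\pi)$. Here
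$\theta(\pi)\in[0,1]$ is computable in time $O(1+|\pi|)$. Moreover, for every $x$,
\begin{equation}\label{eq:touch}
\sum_\gamma\nu(\gamma)N_x(\gamma)\le2W\delta\,\omega_{ux}.
\end{equation}
\end{lemma}
\begin{proof}
In the edge case, $\nu$ is the restriction of $\mu^+$ to the loops that traverse
$uv$. Mark the $J$ traversals and apply the rerooting rule. A closed walk whose
last step is $u\to v$ is a closed-up walk $\pi$ from $v$ to $u$, and it has mass
$\delta\wt(\pi)/(2J)$. The closed walks whose last step is $v\to u$ contribute
the same measure, by reversal. Thus $\theta=1/J$.

In the diagonal case, $\mu^-(\gamma)=\rho^{N}\mu^+(\gamma)$ with
$N=N_u(\gamma)$. Mark the visits to $u$. A walk $\pi$ of positive length from $u$
to $u$ has $p(\pi)=c_u\wt(\pi)$, so
\[
\theta(\pi)=\frac{c_u(1-\rho^N)}{2N\delta}\le\frac{c_u(1-\rho)}{2\delta}\le\frac12 .
\]
For the walk of length zero we put $\theta=0$.

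By~\eqref{eq:split}, the total weight of the walks from $v$ to $u$, each counted
once for every visit to $x$, is $c_x\omega_{vx}\omega_{xu}$. By
Lemma~\ref{lem:basic}(b), this is at most $2W\omega_{ux}$.
\end{proof}

Summing~\eqref{eq:touch} over $x$ shows that the affected loops have expected
total length at most $2W\delta$. Finding them is a separate problem. A walk
started at a node of low degree may enter a dense cluster, spend order $n$ steps
there, and never return. The next procedure avoids this waste by guessing the
largest diagonal entry along the walk.

\begin{alg}[$\textsc{Bridge}(v,u,\delta)$]
For each $\Lambda=1,2,4,\dots$ up to $4nW$, perform a Poisson number of
independent trials, with mean $2W\delta/\Lambda$. A trial is as follows.
\begin{enumerate}
\item Run the killed walk from $v$ until it is first at a node $x$ with
$c_x\ge\Lambda$. Call this walk $\alpha$. Fail if it dies before that, or if
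$c_x\ge2\Lambda$.
\item Flip a fair coin.
\begin{itemize}
\item On heads, if $u=x$, let $\beta=(u)$ with probability $1/W$.
\item On tails, run the killed walk from $u$, and fail as soon as it is at a node
with diagonal entry at least $2\Lambda$. When it dies, say at $y$, then with
probability $w_{yx}/(W\kappa_y)$ append the step $y\to x$ and call the result
$\beta$.
\end{itemize}
Fail if no $\beta$ has been defined.
\item With probability $\Lambda/c_x$, output $\alpha$ followed by the reversal of
$\beta$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:bridge}
The output of $\textsc{Bridge}(v,u,\delta)$ is a Poisson process on the walks
from $v$ to $u$, with intensity $\delta\wt(\pi)$. Its expected number of
operations, counting a walk step as one, is $O((1+W\delta)\log(nW))$.
\end{lemma}
\begin{proof}
Fix a walk $\pi$ from $v$ to $u$. It can be output only for the $\Lambda$ such
that the largest diagonal entry along $\pi$ lies in $[\Lambda,2\Lambda)$. The
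node $x$ is then the first one on $\pi$ with $c_x\ge\Lambda$, which determines
$\alpha$ and $\beta$.

Step~1 produces $\alpha$ with probability $c_x\wt(\alpha)$. If $\beta$ consists
of a walk $\beta'$ ending at $y$ and the step $y\to x$, then step~2 produces it
with probability
\[
\frac12\cdot c_y\wt(\beta')\cdot\frac{\kappa_y}{c_y}\cdot\frac{w_{yx}}{W\kappa_y}
=\frac{c_x\wt(\beta)}{2W}.
\]
The right-hand side is also correct when $\beta$ has length zero.
By~\eqref{eq:split}, a trial outputs $\pi$ with probability
$\Lambda\wt(\pi)/(2W)$. A Poisson number of trials therefore gives the stated
process.

A walk within a trial dies at each step with probability at least
$1/(2\Lambda)$. So a trial takes $O(\Lambda)$ expected steps, and each value of
$\Lambda$ costs $O(1+W\delta)$.
\end{proof}

\subsection{Repairing the Sample}

We now carry out an elementary step. The step from $\MM^-$ to $\MM^+$ adds loops,
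and the reverse step removes them.

\begin{alg}[$\textsc{Repair}$]\leavevmode
\begin{enumerate}
\item \emph{Loops.} When adding, run $\textsc{Bridge}(v,u,\delta)$ in $\MM^+$,
keep each walk $\pi$ with probability $\theta(\pi)$, close it up and add it to
the soup. When removing, delete every loop that traverses $uv$ in the edge case.
In the diagonal case, flag each visit to $u$ independently with probability
$1-\rho$, and delete the loops with a flag. Let $\calD$ be the collection of
added or deleted loops, and let $T$ be the set of their nodes.
\item \emph{The edge itself.} In the edge case, when removing, delete the
proposals between $u$ and $v$. When adding, create them as in (S3), using the
current $\ell_u$ and $\ell_v$.
\item \emph{Values.} Redraw $\ell_x$ for each $x\in T$ from its new law in (S2).
In the diagonal case with $u\notin T$, put $a=N_u+\frac12$ and $c=c_u$, and
proceed as follows.
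\begin{itemize}
\item When removing, keep $\ell_u$ with probability $e^{-\delta\ell_u}$.
Otherwise redraw it from $\mathrm{Gamma}(a,c+\delta)$.
\item When adding, draw $r\ge0$ with $\Pr[r>t]=(c/(c+t))^a$. Keep $\ell_u$ if
$r>\delta$. Otherwise redraw it from $\mathrm{Gamma}(a+1,c+r)$.
\end{itemize}
Let $R$ be the set of nodes whose value was redrawn.
\item \emph{Proposals.} For each $x\in R$, replace the proposals from $x$ by
fresh ones as in (S3). Test the activity of every proposal with an endpoint in
$R$, and update $\calH$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:correct}
$\textsc{Repair}$ turns a sample for the old matrix into a sample for the new one.
\end{lemma}
\begin{proof}
Write $\calL^\pm$ for the soups belonging to $\MM^\pm$. In both directions,
$\calL^+=\calL^-\uplus\calD$, where $\calL^-$ and $\calD$ are independent Poisson
processes with intensities $\mu^-$ and $\nu$. When adding, this follows from
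Lemmas~\ref{lem:diff} and~\ref{lem:bridge}. When removing, it is Poisson
thinning. This proves (S1).

Step~1 does not look at the values, so given both soups, the old values still
have their law in (S2). Outside $T$, the only parameter of this law that can
change is the rate at $u$. Direct integration gives
\begin{equation}\label{eq:mix}
g_{a,c}(t)=\rho^a g_{a,c+\delta}(t)
+\int_0^\delta\frac{a\,c^a}{(c+r)^{a+1}}\,g_{a+1,c+r}(t)\,dr ,
\end{equation}
and the first term on the right equals $e^{-\delta t}g_{a,c}(t)$. When adding,
step~3 samples exactly this mixture. When removing, both a kept value and a
redrawn value have law $\mathrm{Gamma}(a,c+\delta)$. This proves (S2).

Finally, condition on both soups, on $R$, and on all old and new values. None of
these was chosen by looking at the proposals. After step~2, the proposals
therefore have the law in (S3) for the new weights and the old values. Step~4
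replaces those whose source has a new value, which proves (S3).
\end{proof}

Put $a_x=N_x(\calL^+)+\frac12$. We define the \emph{work} of $\textsc{Repair}$ as
the sum of the following terms:
\begin{itemize}
\item the total length of $\calD$, the number $a_u$, and the number of proposals
handled in step~2;
\item for each $x\in R$, the number $a_x$ and the number of proposals with
endpoint $x$, before and after step~4.
\end{itemize}
We keep, for each node and edge, lists of the loops and proposals that use it.
Apart from $\textsc{Bridge}$, the expected number of operations of
$\textsc{Repair}$, including changes to $\calH$, is then at most a constant times
its expected work.

\begin{lemma}\label{lem:work}
The expected work of $\textsc{Repair}$ is $O(W+W^2\delta)$.
\end{lemma}
\begin{proof}
The total length of $\calD$ has mean at most $2W\delta$, by~\eqref{eq:touch} and
Lemma~\ref{lem:basic}(a). By~\eqref{eq:visits}, $\E a_u\le W$ and every value
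$\ell_x$ has mean at most $\frac12$. So step~2 handles at most $\delta$ proposals
in expectation. It remains to bound the terms for $x\in R$.

Condition on $\calL^-$, $\calD$ and $R$. The old and the new value at any node
$y$ both have mean at most $(a_y+1)/c_y\le3a_y/c_y$. For $y=u\notin T$ in the
diagonal case this follows from~\eqref{eq:mix}, since each of the two values is
then a mixture of Gamma laws with shape at most $a_u+1$ and rate at least $c_u$.
Since $d_x\le c_x$, the conditional expected work at $x\in R$ is $O(h_x)$, where
\[
h_x=a_x+\sum_yw_{xy}\,a_y/c_y .
\]

First consider the nodes of $T$. Adding a loop $\gamma$ to $\calL^+$ increases no
$h_x$ by a negative amount, and increases $\sum_xh_x$ by at most $2|\gamma|$. The
Mecke formula for Poisson processes~\cite{LaPe17} states that
$\E\sum_{\gamma\in\calD}f(\gamma,\calD)
=\sum_\gamma\nu(\gamma)\,\E f(\gamma,\calD\uplus\{\gamma\})$ for $f\ge0$. Together
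with~\eqref{eq:touch}, it gives
\[
\E\sum_{x\in T}h_x
\le\sum_\gamma\nu(\gamma)\Big(2|\gamma|+\sum_xN_x(\gamma)\,\E h_x\Big)
\le4W\delta+2W\delta\sum_x\omega_{ux}\,\E h_x .
\]
By~\eqref{eq:visits}, $\E h_x\le W+\frac12\sum_yw_{xy}\omega_{yy}$. A single
$\E h_x$ may be of order $n$, but the weighted sum is small. Indeed, all three
parts of Lemma~\ref{lem:basic} give
\[
\sum_x\omega_{ux}\,\E h_x
\le W+\frac12\sum_y\omega_{yy}\sum_xw_{xy}\omega_{ux}
\le W+\frac12\sum_y\omega_{yy}c_y\omega_{uy}\le2W .
\]
Thus the nodes of $T$ contribute $O(W^2\delta)$.

The only other possible member of $R$ is $u$, in the diagonal case. Given the
soups and $u\notin T$, it is redrawn with probability
$1-\rho^{a_u}\le a_u\delta/c_u$, in either direction. Let $\ell$ and $\bm\phi$
belong to a sample for $\MM^+$ with soup $\calL^+$. For every $y$, including
$y=u$, we have $a_ua_y/(c_uc_y)\le\E[\ell_u\ell_y\mid\calL^+]$. Hence
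Lemma~\ref{lem:lupu} and the Cauchy-Schwarz inequality yield
\[
\E\frac{a_ua_y}{c_uc_y}\le\frac14\E[\phi_u^2\phi_y^2]\le\frac34\omega_{uu}\omega_{yy}.
\]
Using $\omega_{yy}\le1$ and $c_u\omega_{uu}\le2W$, we obtain
\[
\E\Big[\frac{a_u\delta}{c_u}h_u\Big]
\le\frac34\delta\,\omega_{uu}\Big(c_u\omega_{uu}+\sum_yw_{uy}\omega_{yy}\Big)
\le3W\delta ,
\]
which completes the proof.
\end{proof}

To follow the components of $\calH$, we use two standard tools. The deterministic
algorithm of Holm, de Lichtenberg and Thorup~\cite{HoLiTh01} maintains a spanning
forest of an initially empty graph in $O(\log^2n)$ amortized time per edge
update, with $O(1)$ forest changes each time. Euler-tour trees~\cite{HeKi99}
maintain sums and products of node values over the trees of a forest, in
$O(\log n)$ time per link, cut, value change or query.

\begin{theorem}\label{thm:field}
Let an admissible matrix $\MM$, initially diagonal, and a vector $\bb$ undergo a
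fixed sequence of $t$ operations. Each operation is an elementary step or a change
of one entry of $\bb$. In expected total time $O((n+t)W^3\log^2n)$, one can
maintain a sample for the current $\MM$ so that after every operation:
\begin{enumerate}
\item[(a)] a vector $\bm\phi$ with law exactly $\mathcal N(0,\MM^{-1})$ is stored
implicitly, and any entry can be read in time $O(\log n)$;
\item[(b)] $Y(\bb)$ and $Y(\bar\bb)$ are available in time $O(1)$;
\item[(c)] $Y(\bb')$ is available in time $O(r\log n)$ for any vector $\bb'$ with
$r$ nonzero entries.
\end{enumerate}
\end{theorem}
\begin{proof}
For a diagonal matrix, a sample consists of $n$ independent Gamma variables. We
apply $\textsc{Repair}$ at every elementary step. By Lemma~\ref{lem:correct} and
induction, the stored object is always a sample for the current matrix, so
Lemma~\ref{lem:work} applies to every step.

Adjacency lists are kept in balanced trees with weight sums. A walk step or a
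weight lookup then takes $O(\log n)$ time. By Lemma~\ref{lem:bridge}, a call to
$\textsc{Bridge}$ takes expected time
$O(W^2\log(nW)\log n)=O(W^3\log^2n)$. By Lemma~\ref{lem:work}, each step makes
$O(W^3)$ expected changes to $\calH$ and to the values. We count parallel edges
and pass the underlying simple graph to the spanning forest algorithm. This gives
the time bound.

For (a), give every node a fixed independent fair sign, and give a component the
product of the signs of its nodes. The updates never use these signs, so
Lemma~\ref{lem:lupu} applies.

For (b), maintain $S_K=\sum_{x\in K}b_x\sqrt{2\ell_x}$ and
$A_K=\sum_{x\in K}\sqrt{2\ell_x}$ for every component $K$. Maintain also the mean
of $\bb$ and the totals $\sum_KS_K^2$, $\sum_KS_KA_K$ and $\sum_KA_K^2$. Each
change affects $O(1)$ components, and these numbers determine $Y(\bb)$ and
$Y(\bar\bb)$. For (c), group the nonzero entries by component.
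\end{proof}

The vectors $\bm\phi$ at different times are not independent, and we do not need
them to be. By Lemma~\ref{lem:est} and Chebyshev's inequality, the average of
$Y(\bb)$ over $\lceil8/\eta^2\rceil$ independent copies has relative error at
most $\eta$ with probability at least $3/4$. The median of $O(\log(1/p))$ such
averages reduces the failure probability to $p$. We call it the
\emph{$(\eta,p)$-estimate} of $\bb^\top\MM^{-1}\bb$.

\subsection{Evaluating the Quantities}

It remains to recover $F'(0)$ from approximate values of $F$. We do so by
polynomial interpolation. Let $h_j=\frac12(1-\cos(j\pi/k))$ for $0\le j\le k$,
and let $\xi_j$ be the derivative at $0$ of the $j$-th Lagrange basis polynomial
for these points.

\begin{lemma}\label{lem:interp}
For even $k\ge2$, we have $\sum_j|\xi_j|=2k^2$ and
$\big|P+\sum_j\xi_jF(h_j)\big|\le2^{-k/2}\,\Ipd$.
\end{lemma}
\begin{proof}
The product formula for the basis polynomials shows that $\xi_j$ has sign
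$(-1)^{j+1}$. Let $T_k$ be the Chebyshev polynomial. Then $T_k(1-2h)$ equals
$(-1)^j$ at $h_j$ and has derivative $-2k^2$ at $0$. This gives the first claim.

Since $h_0=0$ is an interpolation point, the error in the derivative at $0$ has
absolute value $|F^{(k+1)}(\zeta)|\prod_{j\ge1}h_j/(k+1)!$ for some
$\zeta\in[0,1]$. Now
\[
\frac{|F^{(k+1)}(\zeta)|}{(k+1)!}
=\bar\vs^\top\big((1+\zeta)\II+\LL\big)^{-(k+2)}\bar\vs\le\Ipd .
\]
Moreover, $h_j\le\frac12$ for $1\le j\le k/2$, and $h_j\le1$ for all $j$.
\end{proof}

Based on Theorem~\ref{thm:field} and Lemma~\ref{lem:interp}, we obtain the
following algorithm.

\begin{alg}[$\textsc{Track}(\eps,p)$]
Set $k=2\lceil\log_2(8/\eps)\rceil$ and $\eta=\eps/(16k^2)$.
\begin{enumerate}
\item Maintain $\sum_is_i$ and $\sum_is_i^2$.
\item For $j=0,\dots,k$, maintain the $(\eta,p/(k+1))$-estimate $\tilde F_j$ of
$F(h_j)$, using Theorem~\ref{thm:field} with $\MM=(1+h_j)\II+\LL$ and $\bb=\vs$.
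\item After each update, set $\tilde I_{\rm pd}=\tilde F_0$ and
$\tilde P=-\sum_j\xi_j\tilde F_j$. Obtain $\tilde I_{\rm dc}$, $\tilde D$,
$\tilde C$ and $\tilde C_{\rm I}$ from the identities of
Proposition~\ref{prop:red}.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:main}
Consider an undirected graph on $n$ nodes, initially without edges, whose weights
never exceed $W\ge1$. Fix a sequence of $t$ edge insertions, edge deletions and
opinion changes, a parameter $\eps\in(0,\frac12)$, and a constant $c>0$. On a
real RAM, estimates can be maintained so that after each update, with probability
at least $1-n^{-c}$, the following hold.
\begin{enumerate}
\item[(a)] $|\tilde I_{\rm pd}-\Ipd|\le\eps\Ipd$ and
$|\tilde I_{\rm dc}-\Idc|\le\eps\Idc$. The expected total time is
\[
O\big((n+t)\,W^3\eps^{-2}\log^3n\big).
\]
\item[(b)] With an additional factor $O(\log^6(1/\eps))$ in the time, each of
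$\tilde C_{\rm I}$, $\tilde D$, $\tilde P$ and $\tilde C$ has error at most
$\eps\Ipd$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), maintain only the $(\eps,n^{-c})$-estimate of $F(0)$. It uses
$O(\eps^{-2}\log n)$ copies, and each edge update is three elementary steps. The
index $\Idc\ge\Ipd$ is obtained with the same absolute error.

For (b), run $\textsc{Track}(\eps,n^{-c})$, which uses
$O(k^5\eps^{-2}\log(kn))$ copies. With probability at least $1-n^{-c}$, we have
$|\tilde F_j-F(h_j)|\le\eta F(h_j)\le\eta\Ipd$ for all $j$. Then
Lemma~\ref{lem:interp} gives
\[
|\tilde P-P|\le(2^{-k/2}+2k^2\eta)\Ipd\le\eps\Ipd/4 .
\]
By Proposition~\ref{prop:red}, each remaining error is at most
$(\eps/4+2\eta)\Ipd\le\eps\Ipd$.
\end{proof}

In particular, part (b) gives a relative error in polylogarithmic time for any
of the four quantities that is at least a $1/\mathrm{polylog}\,n$ fraction of
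$\Ipd$, when $W$ is constant. The same data structure also applies to ordinary
electrical networks.

\begin{corollary}\label{cor:res}
Fix $\sigma\in(0,1]$. Let an unweighted graph, initially without edges, and a
vector $\bb$ undergo a fixed sequence of $t$ edge and entry updates. In expected
total time $O((n+t)\sigma^{-3}\eps^{-5}\log^3n)$, one can maintain an estimate of
the energy $\bar\bb^\top\LL^\dagger\bar\bb$. Any effective resistance can be
estimated on request in time $O(\eps^{-2}\log^2n)$. Whenever the second smallest
eigenvalue of $\LL$ is at least $\sigma$, each estimate has relative error at
most $\eps$ with probability at least $1-n^{-c}$.
\end{corollary}
\begin{proof}
Put $q=\eps\sigma/2$, $\MM=\II+\LL/q$ and $W=1/q$. On the vectors orthogonal to
$\one$, the form $q^{-1}\MM^{-1}=(q\II+\LL)^{-1}$ lies between
$(1-\eps/2)\LL^\dagger$ and $\LL^\dagger$. Use $(\eps/2,n^{-c})$-estimates for
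$\bar\bb$ and for $\ee_x-\ee_y$.
\end{proof}

An unweighted graph with normalized spectral gap $\sigma$ satisfies this
hypothesis, so the corollary covers the expanders of~\cite{PeSaYaZh26}, with a
worse dependence on $\eps$. It also covers graphs that are far from expanding.
Two cliques joined by a perfect matching have second Laplacian eigenvalue $2$ and
normalized gap $O(1/n)$.

\section{A Lower Bound for Polarization}

In this section, we show that the full static guarantee of~\cite{XuBaZh21} is
unlikely to have a dynamic counterpart. The online matrix-vector (OMv) conjecture
has the following consequence~\cite{HeKrNaSa15}. Suppose that an $N\times N$
Boolean matrix $\bm X$ is preprocessed in polynomial time, and that $N$ pairs of
Boolean vectors $(\bm\sigma,\bm\tau)$ then arrive one by one. For no constant
$c>0$ can a word-RAM algorithm decide, for each pair in turn, whether
$\bm\sigma^\top\bm X\bm\tau>0$, in total time $O(N^{3-c})$ and with error
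probability at most $1/3$.

\begin{theorem}\label{thm:lower}
Assume the OMv conjecture, and allow weights polynomial in $n$. For no constant
$c>0$ is there a word-RAM algorithm that preprocesses an initial instance in
polynomial time, handles any $t$ subsequent updates in expected time
$O(t\,n^{1/6-c})$, and after each update returns $P$ to relative error $1/2$ with
probability at least $2/3$.
\end{theorem}
\begin{proof}
Take two stars with centers $\alpha$ and $\beta$, each with $K=800N^6$ nodes, and
further nodes $l_1,\dots,l_N,r_1,\dots,r_N$. Thus $n=\Theta(N^6)$. Let $g$ be a
sufficiently large fixed power of $n$.

The \emph{heavy} edges have weight $g^2$. They are the star edges and, for each
$j$, an edge from $r_j$ to $\beta$ if $\tau_j=1$ and to $\alpha$ otherwise. The
\emph{light} edges are $\alpha\beta$ and all $l_ir_j$ with $X_{ij}=1$, of weight
$g$, together with the edges $l_i\alpha$, of weight $g(N+1-\sum_jX_{ij})$. Write
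$\LL=g\LL_1+g^2\LL_2$ accordingly. Put
$\bb=\sum_i\sigma_i(\ee_{l_i}-\ee_\alpha)$ and $\vs=\frac12(\one+\bb/N)$. Then
$\vs\in[0,1]^n$ and $P=\|(\II+\LL)^{-1}\bb\|^2/(4N^2)$. Moving to a new pair
$(\bm\sigma,\bm\tau)$ takes $O(N)$ updates.

The heavy edges form two trees. Let $\bm y$ be the potential for the demand $\bb$
in the network $\LL_1$ with these trees contracted, normalized to be $0$ on the
tree of $\alpha$. With $m_i=\sum_jX_{ij}\tau_j\le N$, Kirchhoff's equations give
\[
y_{l_i}=\frac{\sigma_i+m_iy_\beta}{N+1},\qquad
y_\beta\Big(1+\sum_im_i\Big(1-\frac{m_i}{N+1}\Big)\Big)
=\frac{\bm\sigma^\top\bm X\bm\tau}{N+1}.
\]
If $\bm\sigma^\top\bm X\bm\tau=0$, then $y_\beta=0$ and $\|\bar{\bm y}\|\le1$.
Otherwise $y_\beta\ge1/(4N^3)$, and the two stars give
$\|\bar{\bm y}\|^2\ge Ky_\beta^2/2\ge25$.

The vector $\bb-\LL_1\bm y$ vanishes at each $l_i$ and sums to zero on each heavy
tree. It therefore equals $\LL_2\bm y'$ for some $\bm y'\perp\one$. Both
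$\|\bm y\|$ and $\|\bm y'\|$ are bounded by a polynomial in $n$ that does not
depend on $g$. Since $\LL_2\bm y=\bm0$, the vector $\bm x=\bar{\bm y}+\bm y'/g$
satisfies
\[
(\II+\LL)\bm x=g\bb+\bm x+\LL_1\bm y' .
\]
The graph is connected and its weights are at least $g$, so $(\II+\LL)^{-1}$ has
norm at most $n^2/g$ on the vectors orthogonal to $\one$. Consequently
\[
\|g(\II+\LL)^{-1}\bb-\bar{\bm y}\|\le\mathrm{poly}(n)/g\le1/2 .
\]
Hence $4N^2g^2P$ is at most $9/4$ in the first case and at least $81/4$ in the
second. An estimate with relative error $1/2$ separates the two cases.

Run $O(\log N)$ copies of the algorithm and take majorities. This answers all $N$
pairs in expected time $O(N^2n^{1/6-c}\log N)=O(N^{3-6c}\log N)$. Stopping at a
large constant multiple of this bound gives a contradiction.
\end{proof}

\section{Conclusion}

In this paper, we studied the FJ quantities on evolving undirected graphs. For
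bounded weights and update sequences fixed in advance, we maintained the
polarization-disagreement and disagreement-controversy indices to relative error
in polylogarithmic expected amortized time. We maintained the other four
quantities to within $\eps\Ipd$. The method keeps an exact Gaussian sample whose
covariance is the forest matrix, and needs only random walks and dynamic
connectivity. Our analysis assumes exact real arithmetic, and we report no
experiments.

We did not obtain a relative error for each of the four individual quantities.
Theorem~\ref{thm:lower} conditionally rules this out for polarization when the
weights are polynomially large. For bounded weights the question remains open, as
does the case of updates chosen in response to earlier estimates.

\end{document}
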